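\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]

\def\calA{{\mathcal{A}}}
\def\calB{{\mathcal{B}}}
\def\calF{{\mathcal{F}}}
\def\calI{{\mathcal{I}}}
\def\calQ{{\mathcal{Q}}}
\def\calR{{\mathcal{R}}}
\def\calS{{\mathcal{S}}}
\def\calW{{\mathcal{W}}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Sharp Worst-Case Thresholds for $\ell^0(\ell^2)$ Recovery of
Large Incoherent Groups in Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this work we determine how weak a group sparse signal may be if its
support is to be recovered by the $\ell^0(\ell^2)$ model of Jiao, Jin and
Lu, or by their primal dual active set algorithm. There are $N$ groups of
size $s$, of which $T$ are nonzero. The blockwise mutual coherence is at
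most $\mu$, and the noise is white Gaussian with known variance
$\sigma^2$. When $T\to\infty$, $T\le N/2$, $\mu T\to0$ and
$s/\log N\to\infty$, the worst-case threshold for the energy of the
weakest group is $\sigma^2(2\sqrt{s\log N}+2\sqrt{s\log T}+k\mu^2Ts)$, with
exact constants. Here $k=0$ for the global minimizer, and $k=1$ for the
algorithm with slow continuation and a prescribed terminal parameter.
Uniqueness of block coordinatewise minimizers has $k=1$ among those with at
most $T$ groups, and $k=2$ among those with at most $T+1$ groups.
Nonasymptotic sufficient conditions hold whenever $\mu T<1/3$. We also
construct instances on which the term $\mu^2Ts$ obstructs every method that
admits groups in the order of their correlation with a least-squares
residual, unless the method fits half of the zero groups at once.
\end{abstract}
\begin{IEEEkeywords}
group sparsity, support recovery, blockwise mutual coherence, block
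coordinatewise minimizer, primal dual active set algorithm, lower bound
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{G}{roup} sparse recovery asks which few blocks of a
dictionary $\Psi\in\mathbb{R}^{n\times p}$ have generated the data
\begin{equation*}
  y=\Psi x^\dag+\eta .
\end{equation*}
The columns are partitioned into groups $G_1,\dots,G_N$, and $T$ of the
subvectors $x^\dag_{G_i}$ are nonzero. We call these groups true and the
others false. Jiao, Jin and Lu \cite{JJL17} studied the functional
\begin{equation*}
  J_\lambda(x)=\tfrac12\|\Psi x-y\|^2+\lambda\|x\|_{\ell^0(\ell^2)},
\end{equation*}
where $\|x\|_{\ell^0(\ell^2)}$ counts the nonzero groups, and solved it by
a group primal dual active set algorithm with continuation (GPDASC). They
assume that the blockwise mutual coherence (BMC), the largest cosine of an
angle between the spans of two groups, is below $1/(3T)$. They then prove
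support results for the global minimizer, for block coordinatewise
minimizers (BCWMs) with at most $T$ groups, and for the algorithm
\cite[Theorems 8, 11 and 13]{JJL17}. Their conditions for exact recovery
require the signal strength
\begin{equation*}
  a=\min\{\|\Psi_{G_i}x^\dag_{G_i}\|:\ x^\dag_{G_i}\neq0\}
\end{equation*}
to exceed a multiple of $\|\eta\|$. For $\eta\sim N(0,\sigma^2I)$ this
means $a^2\gtrsim\sigma^2n$. We ask how far this requirement can be lowered
in each of the three results.

\subsection{Support recovery with large groups}
Let every group have size $s$. Under Gaussian noise, guarantees that do not
involve $\|\eta\|$ are available for several methods. These include block
orthogonal matching pursuit (OMP) \cite{BE11}, the thresholded group lasso
\cite{LPVT11} and group splicing \cite{ZZZW23}. All of these guarantees
ask for $a^2$ of order at least $\sigma^2s$, the level at which the
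coefficients of a group can be estimated.

A group can be detected well below that level, since its noise energy has
mean $\sigma^2s$ and fluctuates only by about $\sigma^2\sqrt s$. For
mutually orthogonal groups, the order needed for exact recovery is
$a^2\asymp\sigma^2(\sqrt{s\log N}+\log N)$; see \cite{BMNT23}, and
\cite{IS14} for a related nonparametric model. At this level, a small
relative bias in the noise energy can outweigh the signal.

The selection rule of GPDASC has such a bias. Fitting $T$ groups removes a
fraction of up to about $\mu^2T$ of the noise energy from the dual variable
of an unselected group, where $\mu$ is the BMC. Once that group is
selected, the noise energy of its primal variable is inflated by about the
same fraction. The fraction may vary from group to group. For instance, let
$\Psi=[I,H]\otimes I_s$ with $H$ a normalized Hadamard matrix. After $m$
groups of the first basis have been fitted, the dual variables of the other
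groups of that basis have mean noise energy $\sigma^2s$. Those of the
second basis have only $(1-\mu^2m)\sigma^2s$.

\subsection{The three thresholds and our contributions}
We compute the exact worst-case cost of this bias. For $k=0,1,2$, let
\begin{equation}\label{eqn:ak}
  a_k^2=\sigma^2\big(2\sqrt{s\log N}+2\sqrt{s\log T}+k\mu^2Ts\big),
\end{equation}
and consider the regime
\begin{equation}\label{eqn:regime}
  T\to\infty,\quad T\le N/2,\quad \mu T\to0,\quad s/\log N\to\infty .
\end{equation}
Throughout, $\sigma$ is known. The contributions are as follows.

First, we prove that in the regime \eqref{eqn:regime}, in the worst case
over signals and over dictionaries of BMC at most $\mu$, the sharp
threshold for $a$ is
\begin{itemize}
\item $a_0$ for the global minimizer, which no estimator improves;
\item $a_1$ for GPDASC with slow continuation and a prescribed terminal
value of $\lambda$, and for uniqueness among BCWMs with at most $T$ groups;
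\item $a_2$ for uniqueness among BCWMs with at most $T+1$ groups.
\end{itemize}
This is Theorem \ref{thm:sharp}. All three thresholds are
$o(\sigma\sqrt s)$. The sufficient conditions have nonasymptotic versions
on the whole range $\mu T<1/3$ of \cite{JJL17}.

Second, we show that the term $\mu^2Ts$ is not peculiar to one algorithm.
Suppose that $a^2$ is below $\sigma^2\mu^2(T-1)s$ by an explicit margin.
Theorem \ref{thm:order} gives an instance on which, with high probability,
one true group ranks below every unselected false group, whichever other
groups have been fitted. Group versions of OMP, subspace pursuit, hard
thresholding pursuit and splicing then miss that group, unless they fit
half of the false groups at once. If $N$, $T$ and $\mu<1/(3T)$ are fixed
and $s\to\infty$, these methods need $a\gtrsim\sigma s^{1/2}$, whereas the
global minimizer needs only $a\gtrsim\sigma s^{1/4}$.

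Third, we identify the selection rule as the only cause of the loss. If the
primal dual score in GPDASC is replaced by the exact change in the squared
residual, the same proof gives the threshold $a_0$.

\subsection{Connections with existing works and organization}
The impossibility of recovery below $a_0$ concerns orthogonal groups. It
follows from the monotone likelihood ratio argument of \cite{BMNT23}, and
we include it only as the benchmark. The exact change in the residual is
the criterion of orthogonal least squares \cite{CBL89} and of single best
replacement \cite{SIBD11}. Our induction along the continuation path adapts
the level set argument of \cite{JJL15,JJL17}.

To control the noise for all active sets simultaneously, we expand a
least-squares projection into products of single-group projections. This
is the Neumann series familiar from coherence analysis \cite{Tropp04}; for
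two subspaces such an expansion appears in \cite{Aronszajn50}. To our
knowledge, the thresholds $a_1$ and $a_2$ and the lower bound of Theorem
\ref{thm:order} are new.

Section \ref{sec:prelim} fixes the setting and gives two estimates.
Section \ref{sec:theory} treats the minimizers of $J_\lambda$, and Section
\ref{sec:alg} the algorithms. Section \ref{sec:sharp} states the sharp
thresholds. The proofs are collected in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Problem setting and notations}
Every $\Psi_{G_i}$ has $s$ columns and full column rank, and
$\eta\sim N(0,\sigma^2I_n)$. After dividing $y$ by $\sigma$, we take
$\sigma=1$ from now on. As in \cite{JJL17}, let
$\bar\Psi_{G_i}=(\Psi_{G_i}^t\Psi_{G_i})^{1/2}$, and put
\begin{equation*}
  U_i=\Psi_{G_i}\bar\Psi_{G_i}^{-1},\quad
  \theta_i=\bar\Psi_{G_i}x^\dag_{G_i},\quad P_i=U_iU_i^t .
\end{equation*}
Then $U_i^tU_i=I$, the BMC equals $\max_{i\ne j}\|U_i^tU_j\|$, and
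$y^\dag:=\Psi x^\dag=\sum_iU_i\theta_i$. The true and false groups form the
sets $\calA^\dag$ and $\calI^\dag$, and
$a=\min_{i\in\calA^\dag}\|\theta_i\|$. Nothing is assumed about the
conditioning within a group.

For $\calA\subseteq\{1,\dots,N\}$, let $U_\calA=[U_i]_{i\in\calA}$, let
$P_\calA$ be the orthogonal projection onto its range, and let
$P_\calA^\perp=I-P_\calA$. Let $x$ be the least-squares solution supported
on the groups in $\calA$. For $\calA=\calA^\dag$ it is the oracle solution
$x^o$. The transformed primal and dual variables and the score of group $i$
are
\begin{gather*}
  \bar x_i(\calA)=\bar\Psi_{G_i}x_{G_i},\qquad
  \bar d_i(\calA)=U_i^tP_\calA^\perp y,\\
  Z_i(\calA)=\|\bar x_i(\calA)+\bar d_i(\calA)\|^2 .
\end{gather*}
Thus $Z_i=\|\bar x_i\|^2$ for $i\in\calA$, and $Z_i=\|\bar d_i\|^2$
otherwise. We also write
$E(\calA)=\max_{i\in\calA^\dag\setminus\calA}\|\theta_i\|$, with
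$E(\calA)=0$ if $\calA\supseteq\calA^\dag$.

The sufficient conditions use the coherence condition of \cite{JJL17}.
\begin{assumption}\label{assump:mu}
There holds $2\le T<N$, and the BMC is at most $\mu$, where
$\kappa:=\mu T\in(0,1/3)$.
\end{assumption}

Fix $\delta\in(0,1/3]$ and, under Assumption \ref{assump:mu}, fix
$\varepsilon\in[\sqrt\kappa,3/5]$. Define
\begin{gather*}
  L=\log(N/\delta),\qquad L_T=\log(T/\delta),\\
  \omega=2\sqrt{sL}+2\sqrt{sL_T},\qquad h=\mu^2(T+1)s,\\
  \Theta_k=(1+C_0\varepsilon)(\omega+kh)+C_0L/\varepsilon^2,\quad k=0,1,2,\\
  t_+=s+2\sqrt{sL}+C_1(\varepsilon\sqrt{sL}+L),\\
  t_-=s-2\sqrt{sL_T}-C_1(\varepsilon\sqrt{sL}+L).
\end{gather*}
Here $C_1$, and then $C_0$, are sufficiently large absolute constants. The
letter $C$ denotes absolute constants that do not depend on $C_0$. With
$\varepsilon=3/5$, the quantity $\Theta_k$ is of order
$\sqrt{sL}+L+k\mu^2Ts$. A small $\varepsilon$ gives the sharp constants.

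\subsection{Scores and exact gains}
The exact gain of group $i$ at the set $\calA$ is
\begin{equation*}
  \Delta_i(\calA)=\|P^\perp_{\calA\setminus\{i\}}y\|^2
  -\|P^\perp_{\calA\cup\{i\}}y\|^2 .
\end{equation*}
Let $b=\mu^2(T+1)/(1-\mu(T+1))$. Assumption \ref{assump:mu} gives
\begin{equation}\label{eqn:b}
  \mu(T+1)\le\tfrac32\kappa<\tfrac12,\quad b\le\tfrac12\kappa,\quad
  bs\le(1+3\kappa)h .
\end{equation}
The first estimate bounds the bias of the score; see Appendix
\ref{app:score} for the proof.

\begin{lemma}\label{lem:score}
Let Assumption \ref{assump:mu} hold and $|\calA|\le T+1$. Then
\begin{align*}
 (1-b)\Delta_i(\calA)&\le Z_i(\calA)\le\Delta_i(\calA), && i\notin\calA,\\
 \Delta_i(\calA)&\le Z_i(\calA)\le\Delta_i(\calA)/(1-b), && i\in\calA .
\end{align*}
\end{lemma}

The active sets met by an algorithm depend on the noise. A union bound over
them would introduce an error of order at least $\sqrt{sT}$. The second
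estimate avoids this loss; its proof is in Appendix \ref{app:uniform}. Set
$\nu=1-\varepsilon/200$ and
\begin{align*}
  c_0&=(1.1\kappa)^2+\varepsilon/200,\\
  c_k&=\big((1-\kappa/2)\nu-1.1k\kappa\big)^2-\varepsilon/200,\quad k=1,2 .
\end{align*}
These numbers satisfy $c_1\ge c_2>0$.

\begin{lemma}\label{lem:uniform}
Let Assumption \ref{assump:mu} hold and $a^2\ge\Theta_0$. With probability
at least $1-4\delta$, the following hold for all $\calA$ with
$|\calA|\le T+1$.
\begin{itemize}
\item[(i)] If $\calA\subseteq\calA^\dag$ or $\calA\supseteq\calA^\dag$,
then $\Delta_j(\calA)\le t_++c_0E(\calA)^2$ for all $j\in\calI^\dag$.
\item[(ii)] If $z\ge\max\{E(\calA),a\}$ and $\|\theta_i\|\ge\nu z$, then
$\Delta_i(\calA)\ge t_-+c_2z^2$. If moreover $\calA\subseteq\calA^\dag$,
then $\Delta_i(\calA)\ge t_-+c_1z^2$.
\end{itemize}
\end{lemma}

\section{Theory of the $\ell^0(\ell^2)$ problem in Gaussian noise}
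\label{sec:theory}

\subsection{Global minimizer}
The global minimizer compares exact residuals, and its condition does not
involve $h$. The proof is given in Appendix \ref{app:global}.

\begin{theorem}\label{thm:global}
Let Assumption \ref{assump:mu} hold, $a^2\ge\Theta_0$, and
\begin{equation*}
  2\lambda=s+(1+6\varepsilon)\big(2\sqrt{sL}+2L+4L/\varepsilon\big).
\end{equation*}
With probability at least $1-5\delta$, the oracle solution $x^o$ is the
unique global minimizer of $J_\lambda$.
\end{theorem}

\subsection{Block coordinatewise minimizers}
A BCWM is a point at which $J_\lambda$ cannot be decreased by changing a
single group. By \cite[Theorem 9]{JJL17}, a point with active set $\calA$
is a BCWM if and only if it is a least-squares solution on $\calA$ and
\begin{equation}\label{eqn:bcwm}
  Z_i(\calA)\ge2\lambda\ \ (i\in\calA),\qquad
  Z_j(\calA)\le2\lambda\ \ (j\notin\calA).
\end{equation}
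By Lemma \ref{lem:score}, an omitted true group may look weaker than it is,
and a selected false group may look stronger. Each effect costs about $h$.
The second one matters only if there is room for more than $T$ groups. See
Appendix \ref{app:bcwm} for the proof.

\begin{theorem}\label{thm:bcwm}
Let Assumption \ref{assump:mu} hold. Each of the following statements holds
with probability at least $1-4\delta$.
\begin{itemize}
\item[(i)] If $a^2\ge\Theta_1$ and $2\lambda=t_+$, then $x^o$ is the unique
BCWM with at most $T$ nonzero groups.
\item[(ii)] If $a^2\ge\Theta_2$ and $2\lambda=(t_++1)/(1-b)$, then $x^o$ is
the unique BCWM with at most $T+1$ nonzero groups.
\end{itemize}
\end{theorem}

\section{Active Set Algorithms}\label{sec:alg}

\subsection{GPDASC and its convergence}
A step of GPDASC \cite[Algorithm 1]{JJL17} with threshold $t$ is the update
\begin{equation}\label{eqn:step}
  \calA\ \mapsto\ \{i:\ Z_i(\calA)>t\}.
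\end{equation}
The algorithm starts from $\calA=\emptyset$ and $\lambda_0=\frac12\|y\|^2$.
For $k=1,2,\dots$ it sets $\lambda_k=\rho\lambda_{k-1}$ and performs at
least one step with $t=2\lambda_k$. The steps are repeated until $\calA$ no
longer changes or an iteration limit $K_{max}$ is reached. The output is
the least-squares solution on the final set. The next result is proved in
Appendix \ref{app:alg}.

\begin{theorem}\label{thm:alg}
Let Assumption \ref{assump:mu} hold, $a^2\ge\Theta_1$, $K_{max}\ge1$, and
$1-\varepsilon^2/(C_0\sqrt s)\le\rho<1$. Stop GPDASC after the last $k$
with $2\lambda_k\ge t_+$. With probability at least $1-4\delta$, all its
active sets lie in $\calA^\dag$ and its output is $x^o$. If $Z_i$ is
replaced by $\Delta_i$ in \eqref{eqn:step}, the same conclusion holds for
$a^2\ge\Theta_0$.
\end{theorem}

\begin{remark}
The stopping rule $\|\Psi x-y\|\le\|\eta\|$ of \cite{JJL17} cannot be kept
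at these signal levels. Take $\Psi=I$, with $T-1$ very large groups and one
group of norm $a$. After the large groups have been fitted, the squared
residual is $\|\eta\|^2+a^2+2a\zeta-\chi$, where $\zeta\sim N(0,1)$ and
$\chi\sim\chi^2_{(T-1)s}$. So that rule stops too early unless $a^2$ is at
least about $(T-1)s$.
\end{remark}

\subsection{A lower bound for dual ordered methods}
Call a sequence $\emptyset=\calA_0,\calA_1,\dots$ \emph{dual ordered} if,
for every $k$,
\begin{multline*}
  i\in\calA_{k+1}\setminus\calA_k,\ \ j\notin\calA_k,\ \
  \|\bar d_j(\calA_k)\|>\|\bar d_i(\calA_k)\|\\
  \Longrightarrow\ j\in\calA_{k+1}.
\end{multline*}
Any number of groups may be admitted in a step, and any groups may be
deleted. These choices may even depend on $x^\dag$.

GPDASC produces such a sequence for every choice of thresholds. So do the
group versions of OMP \cite{EKB10}, subspace pursuit \cite{DM09}, hard
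thresholding pursuit with any step sizes \cite{Foucart11} and splicing
\cite{ZZZW23}, with their usual initializations and orthonormal columns
within each group. The next theorem does not need Assumption
\ref{assump:mu}; see Appendix \ref{app:order} for the proof.

\begin{theorem}\label{thm:order}
Let $s\ge2$, $2\le T<N$, $\mu>0$ and $\beta:=\mu^2(T-1)<1$. Let $a>0$
satisfy
\begin{equation}\label{eqn:weak}
  (a+\sqrt{2L})^2\le\beta(s-1)-4\sqrt{sL}-2L .
\end{equation}
There exist a dictionary with orthonormal columns within each group, BMC
$\mu$ and $\|\Psi^t\Psi-I\|\le\sqrt\beta$, a signal with $T$ true groups
and strength $a$, and an index $w\in\calA^\dag$ such that, with probability
at least $1-3\delta$,
\begin{equation}\label{eqn:last}
  \|\bar d_w(\calA)\|<\|\bar d_j(\calA)\|\quad
  \forall\,\calA\not\ni w,\ \ \forall\,j\in\calI^\dag\setminus\calA .
\end{equation}
On this event, every dual ordered sequence that selects $w$ contains a set
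with at least $(N-T)/2$ false groups.
\end{theorem}

\begin{remark}
For $\mu=1/(4T)$, the barrier \eqref{eqn:weak} is of order $s/T$, and it
exceeds the requirement of Theorem \ref{thm:global} once $s\gg T^2L$. One
may also fix a small $\beta$ and let $s\gg L/\beta^2$. Then all restricted
isometry constants of $\Psi$ are at most $\sqrt\beta$, and the barrier is
$(1-o(1))\beta s$. Hence, for dual ordered methods that hold fewer than
$(N-T)/2$ groups, no fixed restricted isometry bound can lower the order
$a^2\asymp s$.
\end{remark}

\section{Sharp thresholds and discussions}\label{sec:sharp}
We now show that the leading constants in Theorems
\ref{thm:global}--\ref{thm:alg} cannot be improved. An \emph{instance} is a
dictionary with $N$ groups of size $s$ and BMC at most $\mu$, together with
a signal that has $T$ true groups and strength $a$. The proof is given in
Appendix \ref{app:sharp}.

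\begin{theorem}\label{thm:sharp}
Let $\mu>0$, let \eqref{eqn:regime} hold, and fix $\vartheta\in(0,1)$. One
can choose $\delta\to0$ and $\varepsilon\to0$ so that
$\Theta_k=(1+o(1))a_k^2$, with $a_k$ given by \eqref{eqn:ak}. Hence the
conclusions of Theorems \ref{thm:global}--\ref{thm:alg} that require
$a^2\ge\Theta_k$ hold with probability tending to one, uniformly over all
instances with $a^2\ge(1+\vartheta)a_k^2$. Conversely, the following hold.
\begin{itemize}
\item[(i)] If $a^2\le(1-\vartheta)a_0^2$, then for every estimator there
are instances on which it finds $\calA^\dag$ with probability tending to
zero.
\item[(ii)] Let $a^2\le(1-\vartheta)a_1^2$, and prescribe any
$\rho_0\in(0,1)$, which may vary along the sequence. There are instances on
which, with probability tending to one, no run of GPDASC with
$\rho\in[\rho_0,1)$ and any $K_{max}$ ever has the active set
$\calA^\dag$.
\item[(iii)] If $k\in\{1,2\}$ and $a^2\le(1-\vartheta)a_k^2$, then there
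are instances on which, with probability tending to one, no $\lambda>0$
makes $x^o$ the unique BCWM with at most $T+k-1$ nonzero groups.
\end{itemize}
\end{theorem}

Part (ii) covers every stopping rule, and part (iii) covers every
data-driven choice of $\lambda$.

\begin{remark}
The dictionaries in the proofs are square, but this is not essential. We
may append groups that are orthogonal to all the original ones. The scores
in each family then depend only on the selected groups of that family, so
the failures persist. If $\mu^2N/\log N\to\infty$, build the instances of
Theorem \ref{thm:sharp} on $N'=\lceil N/\log N\rceil$ groups. Then
$N'\ge2T$ eventually, and $\log N'\sim\log N$. For the other $N-N'$ groups,
take Kronecker products of $I_s$ with unit vectors of coherence at most
$\mu$. Normalized random sign vectors in dimension $O(\mu^{-2}\log N)$
provide these. The thresholds are unchanged, and $n/p\to0$.
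\end{remark}

\section{Conclusions}
For large incoherent groups in Gaussian noise, the three recovery results
of \cite{JJL17} remain true far below the level at which a group can be
estimated. In the regime \eqref{eqn:regime}, the global minimizer attains
the threshold of orthogonal groups. In the worst case, the primal dual
algorithm needs an additional energy $\sigma^2\mu^2Ts$. Excluding spurious
BCWMs with one extra group needs twice that amount.

Two questions remain. First, our lower bounds use specially constructed
dictionaries and signals of large dynamic range. They do not decide the
behavior of GPDASC on random dictionaries, where the bias may be nearly the
same for all groups. Second, we have not determined the exact constants
when $\mu T$ stays bounded away from zero.

\appendix
We use the following standard bounds for $\eta\sim N(0,I)$ and $\tau>0$.
For a vector $v$ and a square matrix $M$, each of the inequalities
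\begin{gather}
  \eta^tv\le\|v\|\sqrt{2\tau},\label{eqn:lin}\\
  \eta^tM\eta-\tr M\le2\|M\|_F\sqrt\tau+2\|M\|\tau\label{eqn:quad}
\end{gather}
fails with probability at most $e^{-\tau}$. For \eqref{eqn:quad}, see
\cite[Example 2.12]{BLM13} and note that symmetrizing $M$ increases neither
norm. Also $\mathbb{P}(\chi^2_d\le d-2\sqrt{d\tau})\le e^{-\tau}$
\cite[Lemma 1]{LM00}. In particular, with probability at least $1-2\delta$,
\begin{equation}\label{eqn:chi}
\begin{aligned}
  \eta^tP_j\eta&\le s+2\sqrt{sL}+2L && \text{for all } j,\\
  \eta^tP_i\eta&\ge s-2\sqrt{sL_T} && \text{for all } i\in\calA^\dag .
\end{aligned}
\end{equation}
The norm of a block matrix is at most the norm of the matrix of its block
norms. Hence, for nonempty $\calA$,
\begin{equation}\label{eqn:gram}
  \|U_\calA^tU_\calA-I\|\le\mu(|\calA|-1).
\end{equation}

\subsection{Proof of Lemma \ref{lem:score}}\label{app:score}
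\begin{IEEEproof}
Let $\calB=\calA\setminus\{i\}$, $V=P_\calB^\perp U_i$, $H=V^tV$ and
$v=V^ty$. For $j\notin\calB$ we have $\|U_\calB^tU_j\|^2\le\mu^2|\calB|$.
Since $P_\calB=U_\calB(U_\calB^tU_\calB)^{-1}U_\calB^t$, the bound
\eqref{eqn:gram} gives
\begin{equation}\label{eqn:cross}
  \|U_i^tP_\calB U_j\|\le\frac{\mu^2|\calB|}{1-\mu|\calB|}\le b,
  \qquad j\notin\calB .
\end{equation}
Taking $j=i$ shows that the spectrum of $H$ lies in $[1-b,1]$. Further,
\begin{equation}\label{eqn:Pi}
  \Pi:=P_{\calB\cup\{i\}}-P_\calB=VH^{-1}V^t ,
\end{equation}
so $\Delta_i(\calA)=\|\Pi y\|^2=v^tH^{-1}v$. If $i\notin\calA$, then
$\bar d_i=v$. If $i\in\calA$, applying $V^t$ to
$y=\sum_{j\in\calA}U_j\bar x_j+P_\calA^\perp y$ gives $\bar x_i=H^{-1}v$.
Thus $Z_i$ equals $v^tv$ in the first case and $v^tH^{-2}v$ in the second,
and the lemma follows.
\end{IEEEproof}

\subsection{Proof of Lemma \ref{lem:uniform}}\label{app:uniform}
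\begin{IEEEproof}
The proof has four steps. We keep the notation of Appendix
\ref{app:score}.

\noindent\textbf{Step 1}. We expand $\Pi$. A walk of length $k\ge0$ is a
sequence $\pi=(i_0,\dots,i_k)$ of groups in which consecutive entries
differ. The matrix $M_\pi=P_{i_0}\cdots P_{i_k}$ has rank at most $s$ and
norm at most $\mu^k$. If $j\ne i_k$, then $\|M_\pi U_j\|\le\mu^{k+1}$.

Expanding $(U_\calB^tU_\calB)^{-1}$ in a Neumann series shows that
$P_\calB$ is the sum of $(-1)^kM_\pi$ over all walks in $\calB$. The same
holds for $\calB\cup\{i\}$. Both series converge absolutely, because
$\mu|\calB|<1/2$. Subtracting them gives
\begin{equation}\label{eqn:walk}
  \Pi=P_i+\sum_{k\ge1}(-1)^k\sum_\pi M_\pi ,
\end{equation}
where $\pi$ runs over the walks of length $k$ in $\calB\cup\{i\}$ that
visit $i$. There are at most $(k+1)|\calB|^k$ of them: choose a position
for $i$ and extend the walk in both directions.

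\noindent\textbf{Step 2}. We define an event that does not depend on
$\calA$. Let $\tau_k=(k+2)L$. We require \eqref{eqn:chi}. For every
$k\ge0$, every walk $\pi$ of length $k$ in $\{1,\dots,N\}$ and every $j$,
we also require
\begin{align*}
  |\eta^tM_\pi\eta-\tr M_\pi|&\le\mu^k(2\sqrt{s\tau_k}+2\tau_k),\\
  |\eta^tM_\pi U_j\theta_j|&\le\|M_\pi U_j\theta_j\|\sqrt{2\tau_k}.
\end{align*}
There are at most $N^{k+2}$ pairs $(\pi,j)$ for each $k$. By
\eqref{eqn:lin} and \eqref{eqn:quad}, the event fails with probability at
most $2\delta+4\sum_{k\ge0}\delta^{k+2}\le4\delta$. From now on we assume
that it holds.

\noindent\textbf{Step 3}. We estimate the three terms in
\begin{equation*}
  \Delta_i(\calA)=\eta^t\Pi\eta+2\eta^t\Pi y^\dag+\|\Pi y^\dag\|^2 .
\end{equation*}
Since $\tr\Pi=\tr P_i=s$, the traces of the remaining terms of
\eqref{eqn:walk} sum to zero. Therefore
\begin{align}
 |\eta^t(\Pi-P_i)\eta|
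 &\le\sum_{k\ge1}(k+1)(\tfrac32\kappa)^k(2\sqrt{s\tau_k}+2\tau_k)\nonumber\\
 &\le C\kappa(\sqrt{sL}+L).\label{eqn:noise}
\end{align}
Recall that $\kappa\le\varepsilon$. For large $C_1$, the bounds
\eqref{eqn:chi} and \eqref{eqn:noise} give $\eta^t\Pi\eta\le t_+$ for all
$i$, and $\eta^t\Pi\eta\ge t_-$ for $i\in\calA^\dag$.

Let $\calQ=\calA^\dag\setminus(\calB\cup\{i\})$ and $E=E(\calA)$. Then
$\|\theta_j\|\le E$ for $j\in\calQ$, and
$\Pi y^\dag=\Pi U_i\theta_i+\sum_{j\in\calQ}\Pi U_j\theta_j$. No walk in
\eqref{eqn:walk} ends in $\calQ$, so
\begin{align}
 2|\eta^t\Pi y^\dag|
 &\le2\sum_{k\ge0}(k+1)2^{-k}\sqrt{2\tau_k}\,(\|\theta_i\|+\kappa E)
   \nonumber\\
 &\le\frac{\varepsilon a}{400}(\|\theta_i\|+E).\label{eqn:mixed}
\end{align}
The last step uses $a^2\ge C_0L/\varepsilon^2$ with $C_0$ large.

Finally, $V^ty^\dag=H\theta_i+e$, where
$e=\sum_{j\in\calQ}U_i^tP_\calB^\perp U_j\theta_j$. By \eqref{eqn:cross},
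\begin{equation*}
  \|e\|\le\frac{\mu|\calQ|}{1-\mu|\calB|}E\le\gamma E
\end{equation*}
with $\gamma=2\kappa$. If $\calA\subseteq\calA^\dag$, then
$|\calQ|\le T-|\calB|\le T(1-\mu|\calB|)$, and we may take $\gamma=\kappa$.
By \eqref{eqn:Pi}, $\|\Pi y^\dag\|=\|H^{1/2}\theta_i+H^{-1/2}e\|$. Since
$b\le\kappa/2<1/6$,
\begin{equation}\label{eqn:signal}
  \|H^{1/2}\theta_i\|\ge(1-\tfrac\kappa2)\|\theta_i\|,\quad
  \|H^{-1/2}e\|\le1.1\gamma E .
\end{equation}

\noindent\textbf{Step 4}. In part (i) we have $\theta_j=0$. Moreover,
either $E=0$, or $E\ge a$ and $\calA\subseteq\calA^\dag$. Hence
\eqref{eqn:mixed} and \eqref{eqn:signal} give
$\Delta_j(\calA)\le t_++c_0E^2$.

For part (ii), let $z'=\max\{z,\|\theta_i\|\}$. Then
$\nu z'\le\|\theta_i\|\le z'$ and $\max\{a,E\}\le z'$. Consequently
\begin{equation*}
  \Delta_i(\calA)\ge t_--\tfrac{\varepsilon}{200}z'^2
  +\big((1-\tfrac\kappa2)\nu-1.1\gamma\big)^2z'^2 .
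\end{equation*}
The claim follows because $z'\ge z$ and $c_1\ge c_2>0$.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:global}}\label{app:global}
\begin{IEEEproof}
Write $g=2\sqrt{sL}+2L+4L/\varepsilon$, so that
$2\lambda=s+(1+6\varepsilon)g$. For $\calA\ne\calA^\dag$, let
$\calQ=\calA^\dag\setminus\calA$, $\calR=\calA\setminus\calA^\dag$,
$q=|\calQ|$, $r=|\calR|$, $k=q+r$ and $M=P_\calA-P_{\calA^\dag}$. It
suffices to prove that
\begin{align*}
  D&:=\|P_\calA^\perp y\|^2-\|P_{\calA^\dag}^\perp y\|^2+2\lambda(r-q)\\
  &=\|P_\calA^\perp y^\dag\|^2+2\eta^tP_\calA^\perp y^\dag-\eta^tM\eta
    +2\lambda(r-q)
\end{align*}
is positive for every such $\calA$. For each $\calA$ we apply
\eqref{eqn:lin} once and \eqref{eqn:quad} once, with $\tau=kL$. At most
$N^k$ sets have a given $k$. So all these bounds and \eqref{eqn:chi} hold
with probability at least $1-2\delta-2\sum_{k\ge1}\delta^k\ge1-5\delta$.
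The linear bound gives
\begin{equation}\label{eqn:glin}
  2\eta^tP_\calA^\perp y^\dag\ge
  -\tfrac\varepsilon2\|P_\calA^\perp y^\dag\|^2-4kL/\varepsilon .
\end{equation}
Subtracting $P_{\calA\cap\calA^\dag}$ from both projections in $M$ shows
that $M$ has rank at most $sk$.

Suppose first that $q\le\varepsilon r$. Since $\|M\|\le1$ and
$\tr M\le s(r-q)$, the bound \eqref{eqn:quad} gives
$\eta^tM\eta\le s(r-q)+k(2\sqrt{sL}+2L)$. Hence
$D\ge(1+6\varepsilon)g(r-q)-kg$. This is positive, because
$k/(r-q)\le(1+\varepsilon)/(1-\varepsilon)\le1+5\varepsilon$.

Suppose next that $q>\varepsilon r$. Then $r<T/\varepsilon$, and
\begin{equation*}
  \mu|\calA\cup\calA^\dag|\le\bar\kappa:=\kappa+\sqrt\kappa
  \le\min\{0.92,\,2\varepsilon\}.
\end{equation*}
By \eqref{eqn:gram}, $\|P_\calA^\perp y^\dag\|^2\ge(1-\bar\kappa)qa^2$. The
nonzero eigenvalues of $\sum_{i\in\calA}P_i=U_\calA U_\calA^t$ are those of
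$U_\calA^tU_\calA$. Therefore
$\|P_\calA-\sum_{i\in\calA}P_i\|\le\bar\kappa$, and likewise for
$\calA^\dag$. It follows that
\begin{equation*}
  M'=M-\sum_{j\in\calR}P_j+\sum_{i\in\calQ}P_i
\end{equation*}
has norm at most $4\varepsilon$. It also has trace zero and rank at most
$2sk$. Applying \eqref{eqn:quad} to $M'$ yields
$\eta^tM'\eta\le6\varepsilon kg$. With \eqref{eqn:chi} we obtain
\begin{multline*}
  \eta^tM\eta\le s(r-q)+r(2\sqrt{sL}+2L)\\
  +2q\sqrt{sL_T}+6\varepsilon kg .
\end{multline*}
Insert this and \eqref{eqn:glin} into $D$. The terms proportional to $r$
cancel, and
\begin{align*}
  D/q&\ge ca^2-(1+12\varepsilon)g-2\sqrt{sL_T}-4L/\varepsilon\\
  &\ge ca^2-(1+12\varepsilon)\omega-CL/\varepsilon ,
\end{align*}
where $c=(1-\varepsilon/2)(1-\bar\kappa)$. Since
$c\ge\max\{0.05,\,1-3\varepsilon\}$, we have $1/c\le1+60\varepsilon$. Thus
$a^2\ge\Theta_0$ implies $D>0$ when $C_0$ is large.
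\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:bcwm}}\label{app:bcwm}
We first record the consequences of the conditions on $a$.

\begin{lemma}\label{lem:gap}
Let Assumption \ref{assump:mu} hold and $z\ge a$. If $a^2\ge\Theta_0$, then
\begin{equation}\label{eqn:gap0}
  t_-+c_1z^2>t_++c_0z^2 .
\end{equation}
If $a^2\ge\Theta_1$, then
\begin{align}
  (1-b)(t_-+c_1z^2)&>t_++c_0z^2,\label{eqn:gap1}\\
  (1-b)(t_-+c_2z^2)&>t_+ .\label{eqn:gap1b}
\end{align}
If $a^2\ge\Theta_2$, then
\begin{equation}\label{eqn:gap2}
  (1-b)(t_-+c_2z^2)>(t_++1)/(1-b).
\end{equation}
\end{lemma}
\begin{IEEEproof}
The numbers $(1-\kappa/2)c_1-c_0$ and $(1-\kappa/2)c_2$ decrease in
$\kappa$ and in $\varepsilon$. At $(\kappa,\varepsilon)=(1/3,3/5)$ both
exceed $1/200$. Both are also at least $1-C\varepsilon$. So in each of the
four inequalities the net coefficient of $z^2$ is positive, and its
reciprocal is at most $1+C\varepsilon$.

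For the constant terms, use \eqref{eqn:b} and $t_-\le s\le t_+$ to get
\begin{align*}
  t_+-t_-&\le(1+C\varepsilon)\omega+CL,\\
  t_+-(1-b)t_-&\le(1+C\varepsilon)(\omega+h)+CL,\\
  \frac{t_++1}{1-b}-t_+&=\frac{bs+b(t_+-s)+1}{1-b}\\
  &\le(1+C\varepsilon)h+C\varepsilon\omega+CL .
\end{align*}
The four claims now follow when $C_0$ is large.
\end{IEEEproof}

Now we prove Theorem \ref{thm:bcwm}.
\begin{IEEEproof}
We work on the event of Lemma \ref{lem:uniform}. In both parts,
\eqref{eqn:gap1b} or \eqref{eqn:gap2} gives
\begin{equation*}
  t_+\le2\lambda<(1-b)(t_-+c_2a^2).
\end{equation*}
At $\calA^\dag$, Lemmas \ref{lem:score} and \ref{lem:uniform} with $z=a$
show that the false scores are at most $t_+$ and the true scores exceed
$2\lambda$. By \eqref{eqn:bcwm}, $x^o$ is a BCWM.

Let $\calA$ be the active set of any BCWM, with $|\calA|\le T+1$. Suppose
that $E(\calA)>0$, and let $i\in\calA^\dag\setminus\calA$ attain it. With
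$z=E(\calA)$ we get $Z_i(\calA)\ge(1-b)(t_-+c_2a^2)>2\lambda$, which
contradicts \eqref{eqn:bcwm}. Hence $\calA\supseteq\calA^\dag$, and (i)
follows. In (ii), a false group $j\in\calA$ would satisfy
$Z_j(\calA)\le t_+/(1-b)<2\lambda$. This again contradicts
\eqref{eqn:bcwm}.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:alg}}\label{app:alg}
\begin{IEEEproof}
We work on the event of Lemma \ref{lem:uniform}. For $t\ge t_+$, define
$z(t)\ge0$ by $t=t_++c_0z(t)^2$. Call $\calA$ \emph{good for} $t$ if
$\calA\subseteq\calA^\dag$ and $E(\calA)\le z(t)$.

\noindent\textbf{Step 1}. Let $\calA$ be good for $t$, let $z=z(t)$, and
let $\calA'$ be the result of \eqref{eqn:step}. Every false score is at
most $t_++c_0z^2=t$, so $\calA'\subseteq\calA^\dag$.

If $z\ge a$, every group with $\|\theta_i\|\ge\nu z$ has score at least
$(1-b)(t_-+c_1z^2)$. This exceeds $t$ by \eqref{eqn:gap1}, and hence
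$E(\calA')\le\nu z$. If $z<a$, then $\calA=\calA^\dag$. Every true score is
then at least $(1-b)(t_-+c_1a^2)>t_++c_0a^2>t$, so $\calA'=\calA^\dag$. In
both cases $\calA'$ is again good for $t$. These conclusions therefore hold
after any positive number of steps with threshold $t$.

\noindent\textbf{Step 2}. Let $z=z(t)\ge a$. Since
$a^2\ge2\sqrt{sL}+L$ and $L\ge1$, we have $t\le C\sqrt s\,z^2$. For large
$C_0$, the condition on $\rho$ gives
\begin{equation*}
  (1-\rho)t\le(\varepsilon/200)^2z^2\le(1-\nu^2)c_0z^2 .
\end{equation*}
Therefore $\rho t\ge t_+$ and $z(\rho t)\ge\nu z$. By Step 1, the set
obtained at $t$ is good for $\rho t$.

\noindent\textbf{Step 3}. Let $t_0=\|y\|^2$, and let $i$ attain
$E(\emptyset)$. By Lemma \ref{lem:uniform} and \eqref{eqn:gap0},
\begin{equation*}
  t_0\ge\Delta_i(\emptyset)>t_++c_0E(\emptyset)^2 ,
\end{equation*}
so $\emptyset$ is good for $t_0$. No score at $\emptyset$ exceeds $t_0$.
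Thus the initial set of the algorithm is itself the result of a step with
threshold $t_0$. By induction, the current set is always good for the
current threshold. By Step 2, the last threshold $t\ge t_+$ has $z(t)<a$,
and so the final set is $\calA^\dag$.

When $Z_i$ is replaced by $\Delta_i$, the factors $1-b$ disappear from
Step 1, and \eqref{eqn:gap0} takes the place of \eqref{eqn:gap1}.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:order}}\label{app:order}
We first describe a family of instances, which is also used in Appendix
\ref{app:sharp}. Partition $\{1,\dots,N\}$ into strong true groups $\calS$,
weak true groups $\calW$, and two sets $\calF$ and $\calF'$ of false
groups. Let $m=|\calS|$, $\beta=\mu^2m<1$ and $\alpha\in[0,\mu]$. With
$e_i$ the standard basis of $\mathbb{R}^N$ and
$e_\calS=\sum_{i\in\calS}e_i$, define the unit vectors
\begin{align*}
 \phi_i&=\begin{cases}\alpha e_\calS+\sqrt{1-\alpha^2m}\,e_i,&i\in\calF,\\
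   e_i,&\text{otherwise},\end{cases}\\
 \psi_i&=\begin{cases}\mu e_\calS+\sqrt{1-\beta}\,e_i,
   &i\in\calW\cup\calF',\\ e_i,&\text{otherwise}.\end{cases}
\end{align*}
Each family is a basis of $\mathbb{R}^N$. The data space is
$\mathbb{R}^N\oplus(\mathbb{R}^N\otimes\mathbb{R}^{s-1})$, and
$\Psi_{G_i}=U_i$ is the isometry
\begin{equation*}
  U_i(c,v)=(c\,\phi_i,\ \psi_i\otimes v),\qquad
  c\in\mathbb{R},\ v\in\mathbb{R}^{s-1}.
\end{equation*}
Thus $\|U_i^tU_j\|=\max\{|\phi_i^t\phi_j|,|\psi_i^t\psi_j|\}$, and every
least-squares problem splits over the two summands.

The signal is $\theta_i=(R,0)$ on $\calS$ and $\theta_i=(a,0)$ on $\calW$,
where $R\ge a$ will be large. Write the noise as
$\eta=(\zeta,\sum_ie_i\otimes\xi_i)$, and let $\chi_i=\|\xi_i\|^2$. The
variables $\zeta_i\sim N(0,1)$ and $\chi_i\sim\chi^2_{s-1}$ are all
independent.

For $j\in\calF$, the vector $\psi_j$ is orthogonal to the other $\psi_i$.
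For $w\in\calW$, the vector $\phi_w$ is orthogonal to the other $\phi_i$,
so $\bar d_w(\calA)=\theta_w+U_w^tP_\calA^\perp\eta$ if $w\notin\calA$.
Hence, for every $\calA$,
\begin{align}
  Z_j(\calA)&\ge\chi_j, && j\in\calF,\label{eqn:free}\\
  Z_w(\calA)&\le(a+\|\eta\|)^2, && w\in\calW\setminus\calA .
  \label{eqn:crude}
\end{align}
If $\calB\supseteq\calS$, then $\{\psi_i\}_{i\in\calB}$ and
$\{e_i\}_{i\in\calB}$ have the same span. So for $\calA\supseteq\calS$ and
$i\in\calW\cup\calF'$,
\begin{equation}\label{eqn:exact}
  Z_i(\calA)=(\|\theta_i\|+\zeta_i)^2+
  \begin{cases}(1-\beta)\chi_i,& i\notin\calA,\\
  \chi_i/(1-\beta),& i\in\calA .\end{cases}
\end{equation}

Now we prove Theorem \ref{thm:order}.
\begin{IEEEproof}
Take $\calW=\{w\}$, $m=T-1$, $\calF'=\emptyset$ and $\calF=\calI^\dag$. The
Gram matrix of the $\psi_i$ is $I+\mu(e_\calS e_w^t+e_we_\calS^t)$, whose
distance from $I$ is $\sqrt\beta$. The Gram matrix of the $\phi_i$ tends to
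$I$ as $\alpha\to0$. So we can fix $\alpha>0$ such that the BMC is $\mu$
and $\|\Psi^t\Psi-I\|\le\sqrt\beta$.

Let $w\notin\calA$ and $j\in\calF\setminus\calA$. Suppose first that
$\calS\not\subseteq\calA$. Let $u$ be the component of $e_\calS$ orthogonal
to $\mathrm{span}\{\phi_i:i\in\calA\}$. Since
$e_\calS=\sum_{i\in\calS}\phi_i$ and the $\phi_i$ are linearly independent,
$u\neq0$. The vector $e_j$ is orthogonal to $e_\calS$ and to all $\phi_i$
with $i\ne j$. Hence $e_j^tu=0$ and
$\phi_j^tu=\alpha e_\calS^tu=\alpha\|u\|^2$. The group $w$ contributes no
signal to $\bar d_j$, and therefore
\begin{equation*}
  \|\bar d_j(\calA)\|\ge R\alpha\|u\|^2-\|\eta\| .
\end{equation*}
There are finitely many sets $\calA$, so $\alpha\|u\|^2\ge c$ for a
deterministic $c>0$ that does not depend on $R$. Choose $R$ so large that
$cR>a+2\|\eta\|$ with probability at least $1-\delta$. On this event,
\eqref{eqn:crude} gives \eqref{eqn:last} for all
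$\calA\not\supseteq\calS$.

Suppose next that $\calA\supseteq\calS$. Since $N\ge3$, with probability at
least $1-2\delta$ we have $|\zeta_w|\le\sqrt{2L}$ and
\begin{gather*}
  \chi_w\le s-1+2\sqrt{sL}+2L,\\
  \min_{j\in\calF}\chi_j>s-1-2\sqrt{sL}.
\end{gather*}
Then \eqref{eqn:exact}, \eqref{eqn:weak} and \eqref{eqn:free} give
$Z_w(\calA)\le s-1-2\sqrt{sL}<Z_j(\calA)$. This proves \eqref{eqn:last}.

Finally, let $w\in\calA_{k+1}\setminus\calA_k$ in a dual ordered sequence.
By \eqref{eqn:last}, $\calI^\dag\subseteq\calA_k\cup\calA_{k+1}$. One of
these two sets thus contains at least $(N-T)/2$ false groups.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}
\begin{IEEEproof}
\noindent\textbf{Step 1}. Take $\delta=1/\log T$ and
$\varepsilon=\max\{\sqrt\kappa,(L/s)^{1/8}\}$. Then $L\sim\log N$,
$L_T\sim\log T$, $\varepsilon\to0$ and $L/\varepsilon^2=o(\sqrt{sL})$.
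Hence $\Theta_k\sim a_k^2$, which proves the first assertion.

For the converses we use the moderate deviation principle
\cite[Theorem 3.7.1]{DZ98}. If $z\to\infty$ and $z=o(\sqrt d)$, it gives
\begin{equation*}
  \log\mathbb{P}\big(\pm(\chi^2_d-d)>z\sqrt{2d}\big)\sim-z^2/2 .
\end{equation*}
So if $K\to\infty$ and $\log K=o(s)$, the maximum and the minimum of $K$
independent $\chi^2_{s-1}$ variables are
\begin{equation}\label{eqn:extreme}
  s\pm(2+o_P(1))\sqrt{s\log K}.
\end{equation}

\noindent\textbf{Step 2}. We prove (i), following \cite{BMNT23}. Let
$\Psi=I$, and draw $\calA^\dag$ uniformly among the sets of size $T$. Draw
the nonzero $\theta_i$ independently and uniformly from the sphere of
radius $a$. The posterior probability of a set $\calA$ of size $T$ is
proportional to $\prod_{i\in\calA}\Lambda(\|y_{G_i}\|)$. Here
$\Lambda(r)=\mathbb{E}\cosh(arv_1)$, with $v$ uniform on the unit sphere,
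and this function is increasing. So the Bayes rule selects the $T$ largest
norms.

After a rotation within each group,
$\|y_{G_i}\|^2=(\|\theta_i\|+\zeta_i)^2+\chi_i$. Compare the true group
with the smallest $\chi_i$ and the false group with the largest. By
\eqref{eqn:extreme}, the difference of their squared norms is
$a^2-a_0^2+o_P(a_0^2)$, which is negative with probability tending to one.
Thus the Bayes success probability tends to zero. It bounds the worst-case
success probability of every estimator.

\noindent\textbf{Step 3}. For (ii) and (iii), use the family of Appendix
\ref{app:order} with $\alpha=0$, $|\calW|=\lceil T/\log T\rceil$ and
$|\calF|,|\calF'|\ge\lfloor N/4\rfloor$. Then $\beta\sim\mu^2T\to0$ and
eventually $\beta\le\mu$, so the BMC is $\mu$. Since $\alpha=0$,
\begin{equation}\label{eqn:strong}
  Z_i(\calA)\ge(R+\zeta_i)^2\quad\text{for all }\calA\text{ and }i\in\calS .
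\end{equation}
Choose $R$ so that, with probability tending to one,
\begin{equation}\label{eqn:R}
  R-\|\eta\|>2(a+\|\eta\|)/\sqrt{\rho_0},
\end{equation}
where we take $\rho_0=1/2$ in part (iii).

Let $w$ minimize $\chi_i$ over $\calW$. Let $j$ and $j'$ maximize it over
$\calF$ and $\calF'$, respectively. Put
\begin{gather*}
  X_0=(a+\zeta_w)^2+(1-\beta)\chi_w,\\
  X_1=\chi_j,\qquad X_2=\chi_{j'}/(1-\beta).
\end{gather*}
The index $w$ is independent of $\zeta$, so $\zeta_w\sim N(0,1)$. Also
$a^2\le a_2^2\le2a_1^2$ and $a_1\to\infty$. By \eqref{eqn:extreme}, up to
errors $o_P(a_1^2)$,
\begin{align*}
  X_0&=s+a^2-\mu^2Ts-2\sqrt{s\log T},\\
  X_k&=s+(k-1)\mu^2Ts+2\sqrt{s\log N},\quad k=1,2 .
\end{align*}
Hence $X_0-X_k=a^2-a_k^2+o_P(a_1^2)$. If $a^2\le(1-\vartheta)a_k^2$, then
$X_0<X_k$ with probability tending to one. In the remaining steps we assume
this inequality and \eqref{eqn:R}.

\noindent\textbf{Step 4}. We prove (ii), where $X_0<X_1$. If $w$ is never
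selected, there is nothing to prove. Otherwise, let $t$ be the threshold of
the first step that selects it. By \eqref{eqn:crude}, $t<(a+\|\eta\|)^2$.
The preceding threshold is at most $t/\rho_0$, which is smaller than
$(R-\|\eta\|)^2\le\|y\|^2$ by \eqref{eqn:R}. So that threshold belongs to
an actual step, and by \eqref{eqn:strong} this step produced a set
containing $\calS$. Now \eqref{eqn:exact} gives $t<X_0<X_1$.

The thresholds never increase. By \eqref{eqn:free}, the false group $j$
therefore lies in the first set that contains $w$ and in all later sets.
The earlier sets omit $w$. So no active set equals $\calA^\dag$.

\noindent\textbf{Step 5}. We prove (iii). Suppose that $x^o$ is a BCWM for
some $\lambda>0$. Almost surely its active set is $\calA^\dag$. By
\eqref{eqn:bcwm}, \eqref{eqn:free} and \eqref{eqn:exact},
\begin{equation*}
  X_1\le2\lambda\le Z_w(\calA^\dag)\le\frac{(a+\|\eta\|)^2}{1-\beta}.
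\end{equation*}
By \eqref{eqn:strong} and \eqref{eqn:R}, the strong groups have scores
above $2\lambda$ at every set. Removing $w$ from $\calA^\dag$, or adding
$j'$ to it, changes the score of no other group outside $\calS$. For
$\calW\cup\calF'$ this follows from \eqref{eqn:exact}, and each group in
$\calF$ is orthogonal to all the others.

Hence the least-squares solution on $\calA^\dag\setminus\{w\}$ is a BCWM if
$X_0\le2\lambda$. The one on $\calA^\dag\cup\{j'\}$ is a BCWM if
$2\lambda\le X_2$. For $k=1$ the first condition holds, since
$X_0<X_1\le2\lambda$. For $k=2$ at least one of the two holds, since
$X_0<X_2$. In both cases there is a second BCWM with at most $T+k-1$
nonzero groups.
\end{IEEEproof}

\end{document}
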